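# The maximum norm radius of convergence of the SQP method for quasilinear parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For the quasilinear parabolic control problem of Hoppe and Neitzel (2021), the SQP iterates depend on the guesses for state and adjoint state, but not on the guess for the control. We ask whether it suffices that the state guess is uniformly close to the optimal state, as it does for semilinear equations. In general it does not. We construct a problem with a smooth, non-monotone conductivity in which smooth guesses arbitrarily close to the optimal state produce iterates that do not converge even as distributions. The control is prescribed on the part of the time interval where this happens. Conversely, assume a second order sufficient condition, a correct initial value and an accurate adjoint guess. Then the $L^2$-localized method converges quadratically whenever the state error $e$ makes $\|e\|_\infty\exp(C\|e\|_{\mathcal D})$ small, where $\mathcal D$ is the space of functions of Dini mean oscillation. Among guesses whose error has Hölder norm at most $R$, the maximum norm radius of convergence is therefore at least of order $\log\log R/\log R$. The example attains this order.

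**Keywords** Optimal control · Quasilinear parabolic equation · Sequential quadratic programming · Radius of convergence · Dini mean oscillation

**Mathematics Subject Classification** 35K59 · 49M15 · 49K20 · 90C55

## 1 Overview

A local convergence theorem in function space has to specify the norm in which the starting point is close to the solution. For sequential quadratic programming (SQP) applied to semilinear parabolic control problems, see Tröltzsch (1999) and Casas and Mateos (2025a). The latter work measures the control guess in $L^2$, and the guesses for state and adjoint state in $L^\infty$.

Hoppe and Neitzel (2021) treat the quasilinear equation $\partial_ty-\operatorname{div}(\xi(y)\mu\nabla y)=Bu$, and their main concern is the meaning of locality. They localize the subproblems in $L^2$ and observe that the control iterate drops out of the method. The state guess, however, must be close to the optimal state $\bar y$ in $W^{1,s}(I,W_D^{-1,p})\cap L^s(I,W_D^{1,p})$, a space of Hölder continuous functions. They achieve this by solving the nonlinear equation for a good control. An interpolated measurement or a smoothed approximation may be accurate only in the maximum norm. This leads to our question: *how large is the basin of attraction in the maximum norm of the state?*

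Our answer has three parts.

First, the basin need not contain any $L^\infty$-ball, even if only $C^\infty$ guesses are admitted (Theorem 6.6). The example satisfies all assumptions of Hoppe and Neitzel, with a Hessian that is coercive on the whole control space. Its conductivity is not monotone, and its control bounds coincide on an initial time interval. The failure is caused by the linearized state equation, so it affects every full-step variant, whatever Hessian or localization is used.

Second, under a second order sufficient condition the basin contains all guesses with correct initial value, accurate adjoint state and
$$\|y_0-\bar y\|_\infty\exp\big(C\|y_0-\bar y\|_{\mathcal D}\big)\le c$$
(Theorem 5.2). The error need not be small in $\mathcal D$, nor in any Sobolev or Hölder norm.

Third, the two results match. Within a ball of radius $R$ in the state space of Hoppe and Neitzel, the worst-case maximum norm radius has the exact order $\log\log R/\log R$ (Theorem 7.1).

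We are not aware of earlier results on this radius. Newton's method for fully nonlinear parabolic equations is analyzed by means of Schauder theory in Gomes et al. (2026). Brenner and Cancès (2017) study how the choice of the unknown affects Newton's method for the discretized Richards equation. The SQP method of Casas and Mateos (2025b) iterates on the control alone, so our question does not arise for it.

Several of our tools are known. The Kirchhoff transform is classical; for its use in control see Clason et al. (2021). Lemma 4.1 follows the approach of Peetre (1966) to singular integrals. Estimates under Dini mean oscillation are due to Dong and Kim (2017) and Dong et al. (2021), and exponentials of Dini-type integrals occur in Maz'ya and McOwen (2007). Bauman (1984) showed that solutions of double divergence equations with continuous coefficients can be unbounded, which is a linear counterpart of our first Newton step. The treatment of the control constraints follows Bonnans (1994) and Casas and Tröltzsch (2012).

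Sections 2 and 3 describe the problem and the method, and Sect. 4 contains the linear estimates. Convergence is proven in Sect. 5 and divergence in Sect. 6. The radius is determined in Sect. 7.

**Notation** We write $Q=I\times\Omega$, $\|\cdot\|_r$ for Lebesgue norms, $r'$ for the conjugate exponent and $\mathbb B_r(x)$ for balls. The symbol $\lesssim$ hides a generic constant.

## 2 Model problem and assumptions

Let $I=(0,T)$, $\gamma>0$, $A=-\operatorname{div}(\mu\nabla\cdot)$ and $\Xi(\eta)=\int_0^\eta\xi$. Since $-\operatorname{div}(\xi(y)\mu\nabla y)=A\Xi(y)$, the problem reads
$$
\min J(y,u)=\tfrac12\|y-y_d\|_2^2+\tfrac\gamma2\|u\|_2^2,\qquad u\in U_{ad},\quad \partial_ty+A\Xi(y)=Bu,\quad y(0)=y_{\rm in}. \tag{OCP}
$$

**Assumption 2.1** The domain $\Omega\subset\mathbb R^d$ is bounded, and $|\Omega\cap\mathbb B_r(x)|\gtrsim r^d$ for $x\in\Omega$, $r\le1$. The matrix $\mu$ is symmetric, bounded and coercive, and $A$ is realized in $L^2(\Omega)$ with form domain $W^{1,2}_D$. For some $\alpha>0$ and $t$ in bounded intervals, its heat kernel satisfies
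$$0\le K_t(x,x')\lesssim t^{-d/2}e^{-c|x-x'|^2/t},\qquad |K_t(x,x')-K_t(\tilde x,x')|\lesssim t^{-(d+\alpha)/2}|x-\tilde x|^\alpha .$$

**Assumption 2.2** The function $\xi\in C^2(\mathbb R)$ satisfies $0<\xi_\bullet\le\xi\le\xi^\bullet$.

**Assumption 2.3** We have $U_{ad}=\{u_a\le u\le u_b\}$ with $u_a\le u_b$ in $L^\infty(I,\mathbb R^m)$. Moreover $Bu=\sum_i u_i(t)B_i$, where $B_i\in W_D^{-1,2}$ and $\|e^{-tA}B_i\|_\infty\lesssim t^{-\vartheta}$ on $I$ for some $\vartheta<1$. Finally, $y_d\in L^2(Q)\cap L^\infty(I,L^\nu)$ for some $\nu\in(1,\infty)$.

**Remark 2.4** These properties follow from Assumptions 2.1–2.4 of Hoppe and Neitzel (2021). For the kernel bounds see ter Elst and Rehberg (2015). The bound on $e^{-tA}B_i$ follows from Theorem 7.1(5) of Hoppe and Neitzel, and $\nu=p/2$. Their Theorem 7.1 also shows that the states are Hölder continuous.

## 3 Optimality conditions and SQP method

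Equations $\partial_ty+Aw=Bu$ with $y,w\in L^2(Q)$ are tested with functions in $H^1(I,L^2)\cap L^2(I,D(A))$ that vanish at $t=T$. We fix $q>2$ with $\vartheta q'<1$ and put $\mathcal P=L^q(I,L^\nu)$. The reduced objective is denoted by $j$.

**Assumption 3.1** The pair $(\bar y,\bar u)$ is feasible and $\bar y\in C^\alpha(\bar Q)$. With the adjoint state defined by
$$-\partial_t\bar p+\xi(\bar y)A\bar p=\bar y-y_d,\qquad \bar p(T)=0,$$
the gradient $\nabla j(\bar u)=\gamma\bar u+B^*\bar p$ satisfies $(\nabla j(\bar u),u-\bar u)\ge0$ for all $u\in U_{ad}$. Furthermore,
$$j''(\bar u)v^2=\gamma\|v\|_2^2+\int_Q\big(1-\xi'(\bar y)A\bar p\big)z_v^2>0$$
for all critical $v\ne0$, where $z_v$ is the linearized state. Here $v\in L^2$ is critical if $v\ge0$ where $\bar u=u_a$, $v\le0$ where $\bar u=u_b$, and $v=0$ where $\nabla j(\bar u)\ne0$.

Given $(y_k,p_k)$, the SQP method takes a minimizer $(y_{k+1},u_{k+1})$ of
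$$
\min\ J(y,u)-\tfrac12\int_Q\xi'(y_k)(Ap_k)(y-y_k)^2,\qquad u\in U_{ad},\quad\|u-\bar u\|_2\le\rho, \tag{QP}
$$
subject to
$$\partial_ty+A\big(\Xi(y_k)+\xi(y_k)(y-y_k)\big)=Bu,\qquad y(0)=y_{\rm in}. \tag{1}$$
The next adjoint state $p_{k+1}$ solves, with $y=y_{k+1}$,
$$-\partial_tp+\xi(y_k)Ap=y-y_d-\xi'(y_k)(Ap_k)(y-y_k),\qquad p(T)=0. \tag{2}$$
By the chain rule, this is the method of Hoppe and Neitzel (2021, Theorem 6.15).

## 4 Auxiliary results

We decrease $\alpha$ whenever necessary. States and coefficients are extended to $t<0$ by their initial values, and all other functions by zero.

### 4.1 Mean oscillation

For $P=(t,x)\in(-\infty,T]\times\Omega$ and $i\ge0$ let $Q_i(P)=(t-4^{-i},t)\times(\Omega\cap\mathbb B_{2^{-i}}(x))$. Let $\operatorname{osc}(f,Q_i)$ be the distance of $f$ from the constants in the normalized $L^2(Q_i)$-norm. Let $\operatorname{osc}^t(f,Q_i)$ be the distance from the time-independent functions. The suprema over $P$ are denoted by $\omega_i(f)$ and $\omega^t_i(f)$, and we set
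$$\|f\|_{\mathcal D}=\|f\|_\infty+\sum_{i\ge0}\omega_i(f),\qquad [f]=\sum_{i\ge0}\omega_i^t(f).$$
The space $\mathcal D$ consists of the functions with finite norm that vanish for $t<0$.

Clearly $\omega_i^t\le\omega_i$ and $\omega_{i+1}\lesssim\omega_i$. The number $2\operatorname{osc}^t(f,Q_i)^2$ is the mean of $|f(t,x)-f(t',x)|^2$, and an analogous formula holds for $\operatorname{osc}$. Hence both quantities obey the usual bounds for products and Lipschitz compositions.

Let $f$ vanish for $t<0$. Chaining unit cylinders in time gives $\|f\|_2\lesssim\omega_0^t(f)$. Telescoping the means $f_{Q_i}$ then gives
$$|f_{Q_n}|\lesssim\sum_{i\le n}\omega_i(f),\qquad \|f\|_{\mathcal D}\lesssim\sum_{i\ge 0}\omega_i(f). \tag{3}$$
If $f(0)=0$, $\|f\|_\infty\le\varepsilon$ and $\|f\|_{C^\alpha}\le R$ with $R\ge2\varepsilon$, then $\omega_i(f)\lesssim\min(\varepsilon,R2^{-\alpha i})$. Thus
$$\|f\|_{\mathcal D}\lesssim\varepsilon\log(R/\varepsilon). \tag{4}$$

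### 4.2 The linearized state equation

For a constant $\beta>0$ put $\mathcal S_\beta=\partial_t(\beta\partial_t+A)^{-1}$, with zero initial value. The energy identity shows that its norm on $L^2(Q)$ is at most $1/\beta$.

**Lemma 4.1** Uniformly for $\beta$ in compact subsets of $(0,\infty)$ and for $Q_j=Q_j(P)$,
$$\operatorname{osc}(\mathcal S_\beta F,Q_i)\lesssim2^{-\alpha i}\|F\|_2+\sum_{j=0}^i2^{-\alpha(i-j)}\operatorname{osc}^t(F,Q_j).$$
In particular, $\|\mathcal S_\beta F\|_{\mathcal D}\lesssim[F]$.

*Proof* By causality we may start the evolution at $t=-1$. Suppose first that $F$ is independent of time on $Q_j$. We claim that
$$\operatorname{osc}(\mathcal S_\beta F,Q_i)\lesssim2^{-\alpha(i-j)}|Q_j|^{-1/2}\|F\|_2,\qquad i\ge j. \tag{5}$$
For $i\le j+1$ this is the $L^2$-bound, so let $i\ge j+2$.

Write $F1_{Q_j}=c(x)1_{Q_j}$, and let $t_j$ be the bottom time of $Q_j$. On $Q_j$ this part contributes $\beta^{-1}e^{-(t-t_j)A/\beta}c$. It satisfies (5) by the kernel bounds and $\|c\|_2\le2^j\|F\|_2$.

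The remaining part is integrated against the time derivative of the heat kernel. By analyticity, Assumption 2.1 extends to time derivatives (Ouhabaz 2005, Chap. 6). So the values of this kernel at two points of $Q_i$ differ by at most $C2^{-\alpha i}D^{-d-2-\alpha}$, where $D\gtrsim2^{-j}$ is the parabolic distance to the integration point. The Cauchy–Schwarz inequality gives (5).

For general $F$, let $c_j(x)$ be its time average over $Q_j$ and $E_j=(F-c_j)1_{Q_j}$. Then
$$F=(F-E_0)+\sum_{j<i}(E_j-E_{j+1})+E_i .$$
The first term is independent of time on $Q_0$, and $E_j-E_{j+1}$ is so on $Q_{j+1}$. Moreover $\|E_{j+1}\|_2\le\|E_j\|_2=|Q_j|^{1/2}\operatorname{osc}^t(F,Q_j)$. Apply (5) to these terms and the $L^2$-bound to $E_i$. The last assertion follows by summation and (3). □

For measurable $b$ with values in $[1/\xi^\bullet,1/\xi_\bullet]$ consider
$$\partial_t(bw+g)+Aw=0,\qquad(bw+g)(0)=0. \tag{6}$$
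For every $\beta>0$ this is equivalent to $w=-\mathcal S_\beta(g+(b-\beta)w)$. The choice $\beta=1/\xi_\bullet$ gives a contraction. Hence (6) has a unique solution in $L^2(Q)$, and
$$\|w\|_2\le\xi^\bullet\|g\|_2. \tag{7}$$

**Proposition 4.2** Let $\bar b=1/\xi(\bar y)$. There is $\varepsilon_0>0$ such that, if $\|b-\bar b\|_\infty\le\varepsilon_0$ and $b-\bar b,g\in\mathcal D$, then
$$\|w\|_{\mathcal D}\le C\exp(C\|b-\bar b\|_{\mathcal D})\,\|g\|_{\mathcal D}.$$

*Proof* Put $\Sigma_n=\sum_{i\le n}\omega_i(w)$, which is finite by (7), and $\theta_j=2^{-\alpha j}+\omega_j(b-\bar b)$. Given $P$, choose $\beta=\bar b(P)$ and $F=g+(b-\beta)w$. Splitting $w=(w-w_{Q_j})+w_{Q_j}$ and using (3), we obtain
$$\operatorname{osc}(F,Q_j)\lesssim\omega_j(g)+(\varepsilon_0+2^{-\alpha j})\omega_j(w)+\theta_j\Sigma_j .$$
Insert this into Lemma 4.1, take the supremum over $P$ and sum over $i\le n$. This gives
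$$\Sigma_n\lesssim\|g\|_{\mathcal D}+\varepsilon_0\Sigma_n+\sum_{j\le n}\theta_j\Sigma_j .$$
For small $\varepsilon_0$ the middle term is absorbed. Since $\Sigma_0\lesssim\|g\|_2$ and $\Sigma_j\lesssim\Sigma_{j-1}$, the discrete Gronwall lemma and (3) finish the proof. □

### 4.3 Control operator, adjoint equation and quadratic growth

Let $\mathcal Gv$ solve $\partial_tz+Az=Bv$, $z(0)=0$, and put $\mathcal E=L^{2q'}(I,L^{2\nu'})$.

**Lemma 4.3**

1. The maps $\mathcal G\colon L^q\to\mathcal D$ and $\mathcal G^*\colon\mathcal P\to L^\infty$ are bounded, and $\mathcal G\colon L^2\to\mathcal E$ is compact.
2. Let $E\in\{\mathcal P,\mathcal E^*\}$, $h\in E$, and let $a$ be close to $\xi(\bar y)$ in $L^\infty$. Then $-\partial_tp+aAp=h$, $p(T)=0$, has a unique solution with $\partial_tp,Ap\in E$. The operators $h\mapsto Ap$ and $\mathcal M_a\colon h\mapsto-\partial_tp+Ap$ are bounded on $E$ and depend Lipschitz continuously on $a\in L^\infty$.

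*Proof* 1. The operator $\mathcal G$ is convolution with the functions $e^{-tA}B_i\in L^{q'}(I,L^\infty)$. Hölder's inequality gives the bound for $\mathcal G^*$. By Assumption 2.1,
$$\|e^{-tA}B_i\|_{C^\alpha}+\tau^{-\alpha}\|(e^{-\tau A}-1)e^{-tA}B_i\|_\infty\lesssim t^{-\vartheta-\alpha},$$
and $(\vartheta+\alpha)q'<1$ for small $\alpha$. So $\mathcal Gv$ is Hölder continuous and vanishes at $t=0$. Compactness follows from Young's inequality after approximating the convolution kernels by continuous ones.

2. For fixed $t$, the operator $\xi(\bar y(t))A$ generates a symmetric sub-Markovian semigroup with respect to $dx/\xi(\bar y(t))$. It therefore has maximal regularity in every $L^r$, $1<r<\infty$ (Lamberton 1987). Its domain is constant and it depends continuously on $t$, so the nonautonomous problem has maximal regularity too (Amann 2004, Theorem 7.1). A Neumann series covers nearby $a$. □

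In this notation $B^*p=\mathcal G^*\mathcal M_ah$. By duality, $z=\mathcal M_a^*\mathcal Gv$ solves $\partial_tz+A(az)=Bv$, $z(0)=0$. Multiplication by an element of $\mathcal P$ maps $\mathcal E$ to $\mathcal E^*$. Hence the Hessian $j_k''$ of the reduced objective $j_k$ of (QP) is $\gamma I$ plus a compact operator. For $(y_k,Ap_k)$ near $(\bar y,A\bar p)$ in $L^\infty\times\mathcal P$ it satisfies
$$|(j_k''-j''(\bar u))v^2|\lesssim\big(\|y_k-\bar y\|_\infty+\|A(p_k-\bar p)\|_{\mathcal P}\big)\|v\|_2^2. \tag{8}$$

**Lemma 4.4** There are $\rho,c_0>0$ such that $(\nabla j(\bar u),v)+j''(\bar u)v^2\ge c_0\|v\|_2^2$ whenever $\bar u+v\in U_{ad}$ and $\|v\|_2\le\rho$.

*Proof* Otherwise there are feasible increments $v_n\to0$ with $\hat v_n=v_n/\|v_n\|_2\rightharpoonup\hat v$ and
$$(\nabla j(\bar u),\hat v_n)/\|v_n\|_2+j''(\bar u)\hat v_n^2\le1/n .$$
The first term is nonnegative and the second is bounded, so $\hat v$ is critical. Writing $j''(\bar u)=\gamma I+\mathcal K$ with compact $\mathcal K$, we get $\gamma+(\mathcal K\hat v,\hat v)\le0$. Thus $\hat v\ne0$ and $j''(\bar u)\hat v^2\le0$, contrary to Assumption 3.1. □

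From now on (QP) is posed with this $\rho$.

## 5 Convergence of the SQP method

Put $e_k=y_k-\bar y$, $\pi_k=A(p_k-\bar p)$ and $\mathrm{err}_k=\|e_k\|_{\mathcal D}+\|\pi_k\|_{\mathcal P}$. The condition $e_k\in\mathcal D$ includes $y_k(0)=y_{\rm in}$.

**Proposition 5.1** There are $c_1,C_1>0$ with the following property. Let $\|e_k\|_\infty+\|\pi_k\|_{\mathcal P}\le c_1$ and
$$\Pi_k:=C_1\exp(C_1\|e_k\|_{\mathcal D})\,\|e_k\|_\infty\,\mathrm{err}_k<\rho .$$
Then (QP) has a minimizer, and every minimizer satisfies $\mathrm{err}_{k+1}+\|u_{k+1}-\bar u\|_\infty\le\Pi_k$.

*Proof* We drop the index on $e_k$ and $\pi_k$, and write $a=\xi(y_k)$, $b=1/a$ and $\Delta=\|e\|_\infty\mathrm{err}_k$. The letter $\Gamma$ denotes generic factors $C\exp(C\|e\|_{\mathcal D})$.

*Step 1: state and adjoint state.* For a control $\bar u+v$ let $y,p$ solve (1), (2), and put $e_+=y-\bar y$. Then
$$\partial_te_++A(ae_+-\mathcal N)=Bv,\qquad\mathcal N=\Xi(\bar y)-\Xi(\bar y+e)+\xi(\bar y+e)e .$$
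As a function of $(\bar y,e)$, the remainder $\mathcal N$ has partial derivatives $O(e^2)$ and $O(|e|)$. Hence $\|\mathcal N\|_{\mathcal D}\lesssim\|e\|_\infty\|e\|_{\mathcal D}$. In the same way $\|b-\bar b\|_{\mathcal D}\lesssim\|e\|_{\mathcal D}$.

With $z=\mathcal Gv$, the function $w=ae_+-\mathcal N-z$ solves (6) for $g=b\mathcal N+(b-1)z$. Proposition 4.2 gives $\|e_+\|_{\mathcal D}\le\Gamma(\Delta+\|v\|_q)$. Next,
$$(-\partial_t+aA)(p-\bar p)=\big(1-\xi'(y_k)Ap_k\big)e_++\big(\xi(\bar y)-a+\xi'(y_k)e\big)A\bar p+\xi'(y_k)e\pi .$$
The right-hand side is bounded in $\mathcal P$ by $C(\|e_+\|_\infty+\Delta)$. By Lemma 4.3,
$$\|e_+\|_{\mathcal D}+\|A(p-\bar p)\|_{\mathcal P}+\|B^*(p-\bar p)\|_\infty\le\Gamma(\Delta+\|v\|_q). \tag{9}$$
For $v=0$ this shows $\|\nabla j_k(\bar u)-\nabla j(\bar u)\|_\infty\le\Gamma\Delta$.

*Step 2: control.* A minimizer $\bar u+v$ exists by weak lower semicontinuity. Its variational inequality, tested with $\bar u$, reads $(\nabla j_k(\bar u),v)+j_k''v^2\le0$. Lemma 4.4 and (8) give
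$$c_0\|v\|_2^2\le\Gamma\Delta\|v\|_2+Cc_1\|v\|_2^2 .$$
For small $c_1$ we obtain $\|v\|_2\le\Gamma\Delta$, which is less than $\rho$ if $C_1$ is large. So the ball constraint is inactive, and $\bar u+v=\operatorname{Proj}_{U_{ad}}(-B^*p/\gamma)$. The same formula holds for $\bar u$ and $\bar p$. By (9),
$$\|v\|_\infty\le\Gamma\big(\Delta+\|v\|_\infty^{1-2/q}\|v\|_2^{2/q}\big).$$
Young's inequality yields $\|v\|_\infty\le\Gamma\Delta$, and (9) completes the proof. □

**Theorem 5.2** Let Assumptions 2.1–2.3 and 3.1 hold. There are $c,C>0$ such that for every guess with $y_0-\bar y\in\mathcal D$ and
$$\|y_0-\bar y\|_\infty\exp(C\|y_0-\bar y\|_{\mathcal D})\le c,\qquad\|A(p_0-\bar p)\|_{\mathcal P}\le c, \tag{10}$$
all subproblems have minimizers. For every choice of minimizers $\mathrm{err}_k\to0$, and
$$\mathrm{err}_{k+1}+\|u_{k+1}-\bar u\|_\infty\le C\,\mathrm{err}_k^2,\qquad k\ge1 .$$

*Proof* For $c\le1$ we have $\mathrm{err}_0\le\exp\|e_0\|_{\mathcal D}$. If $C\ge C_1+1$, then (10) gives $\Pi_0\le C_1c$, hence $\mathrm{err}_1\le C_1c$ for small $c$. As long as $\mathrm{err}_k\le1$ we have $\Pi_k\le C_1e^{C_1}\mathrm{err}_k^2$. The claim follows by induction. □

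## 6 Divergence of the SQP method

The construction uses two mechanisms. In a layer that is thin in space, the iteration behaves like the scalar Newton method for $\Xi(\eta)=0$. We give that method an attracting oscillation, and show in Sect. 6.2 that the layer never releases the iterates. In Sect. 6.3 the layer is reached from a guess of size $\varepsilon$, by a cascade over $O(\varepsilon^{-1}\log\varepsilon^{-1})$ dyadic scales.

Parameters are chosen in this order: $\kappa$ large, $\lambda$ large, $\sigma_*$ small, $\varepsilon$ small. In this section $\lesssim$ and $O(\cdot)$ hide absolute constants. A constant $C_\kappa$ or $c_\kappa$ may depend on $\kappa$, and $C_\lambda$ on $\kappa$ and $\lambda$.

### 6.1 The example

Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Fix $\varphi_0\in C_c^\infty(-1,1)$ with $\varphi_0(\eta)=\eta^2/2$ for $|\eta|\le1/2$. Let $\varphi$ be smooth and supported in $[-2,2]$, with $\varphi'(s)=-4S(\lambda(s+2))$ for $s\le1$ and with $C^3([1,2])$-norm bounded independently of $\lambda$. With $M_i=2^i\kappa$ define
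$$\xi(\eta)=1+\kappa\big(S(-\lambda(\eta+1))-S(-\lambda(\eta+2))\big)+\frac{\varphi_0'(\eta)}\kappa+\sum_{i\ge0}\frac{\varphi'(\eta-M_i)}{M_i}.$$
Then $1/2\le\xi\le\kappa+2$, and all derivatives of $\xi$ are bounded.

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $A$ be the Neumann Laplacian. After a shift of time, $I=(-1,2)$. We take $m=\gamma=1$, $B_1=1$, $y_{\rm in}=y_d=0$, and
$$U_{ad}=\{u:\ u=0\text{ for }t<1,\ |u|\le1\text{ for }t\ge 1\}.$$
All our assumptions hold, as do those of Hoppe and Neitzel. The unique global solution is $\bar y=\bar u=\bar p=0$, and $j''(\bar u)v^2\ge\|v\|_2^2$ for all $v$.

We only consider times $t\le1$ and functions of $t$ and $x=x_1$. "Smooth" will mean $C^\infty$ on $(-\infty,1]\times[0,1]$ and zero for $t$ near or below $-1$. Define
$$Y(\eta,w)=\eta+\frac{w-\Xi(\eta)}{\xi(\eta)},\qquad G(\eta,w)=Y(\eta,w)-w .$$
Then (1) becomes
$$y_{k+1}=Y(y_k,w_{k+1}),\qquad\partial_ty_{k+1}=\partial_x^2w_{k+1},\qquad\partial_xw_{k+1}=0\ \text{ for }x\in\{0,1\}. \tag{11}$$
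This is a linear parabolic problem for $w_{k+1}$. If $y_k$ is smooth, so are $w_{k+1}$ and $y_{k+1}$. By (7) there is no other solution on the cube. With $\mathcal S=\mathcal S_1$ on the unit interval, we have $w_{k+1}=-\mathcal SG(y_k,w_{k+1})$.

Put
$$Z_-=[-5,-3],\qquad Z_0=[-1,\kappa-2],\qquad Z_+=[\kappa-1,\kappa+1],$$
and let $Z$ be their union and $\mathcal R=[-5,\kappa+1]$. We also need the intervals
$$V_+=\{\tfrac18<S(\lambda(\eta-\kappa+2))<\tfrac78\},\qquad V_-=\{\tfrac12<S(-\lambda(\eta+2))<1-\kappa^{-3}\}.$$

**Lemma 6.1** For $|w|\le1/4$ the map $Y(\cdot,w)$ has the following properties.

1. It maps $\mathcal R$ into $\mathcal R$, $Z_0$ into $Z_0$ and $Z_\pm$ into $Z_\mp$. On $Z$ we have $|G_\eta|+|G_w|\lesssim1/\kappa$.
2. It maps $\mathcal R\setminus(V_+\cup V_-)$ into $Z$. On $V_\pm$ we have $|Y_\eta|\ge c_\kappa\lambda$ and $Y\notin V_\pm$.

*Proof* We use the identities
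$$G=\frac{(\xi-1)(\eta-w)-(\Xi-\eta)}{\xi},\qquad Y_\eta=\frac{\xi'(\Xi-w)}{\xi^2}.$$
On $Z_0$, the function $G$ and its first derivatives are $O(1/\kappa)$.

For $\eta=M_i+s$ with $|s|\le2$ and $|w|\lesssim1$,
$$G=\varphi'(s)+O(1/\kappa),\qquad Y_\eta=\varphi''(s)\big(1+O(1/\kappa)\big). \tag{12}$$
Thus $Y=w-4S(\lambda(\eta-\kappa+2))+O(1/\kappa)$ on $[\kappa-2,\kappa+1]$. On $Z_+$, moreover, $\xi=1-4/\kappa$ is constant. This gives all claims for $\eta\ge-1$.

For $\eta\le-2-1/\lambda$ we have $\xi=1$ and $\Xi=\eta-\kappa$, so $G=\kappa$.

On $[-2,-1]$ the function $Y$ is nondecreasing, and $Y(-1,w)=w$. It is constant on $[-2,-1-1/\lambda]$, with value at least $-1-\frac1\lambda+\frac3{4(\kappa+1)}\ge-1$. Hence $Y\in Z_0$.

On $[-2-1/\lambda,-2]$ the function $Y$ is nonincreasing, so it lies in $[-1,\kappa+w]$. With $\varsigma=S(-\lambda(\eta+2))$,
$$Y=-2+\frac{\kappa+2+w}{1+\kappa(1-\varsigma)}+O(\kappa/\lambda).$$
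This lies in $Z_0$ if $\varsigma\le1/2$, and in $Z_+$ if $\varsigma\ge1-\kappa^{-3}$. In between, $\xi'\ge c_\kappa\lambda$. □

**Lemma 6.2** Let $y_k$ be smooth, let $T_1\le1$, and take all norms over $t\le T_1$. If $|w_{k+1}|\le\kappa$ and $|y_k|\le L$ with $L\ge1$, then
$$H:=\|\partial_t^2y_{k+1}\|_2+\|\partial_t^2w_{k+1}\|_2\le C_\kappa\lambda^2L\,\|\partial_t^2y_k\|_2 .$$
If also $|y_{k+1}|\le2\kappa$, then $\|\partial_xw_{k+1}\|_\infty\le C_\kappa(1+H^{2/5})$.

*Proof* We use the Gagliardo–Nirenberg inequalities on the half-line $t\le T_1$, integrated in $x$:
$$\|\partial_tf\|_4^2\lesssim\|f\|_\infty\|\partial_t^2f\|_2,\qquad\int_0^1\sup_t|\partial_tf|^3\,dx\lesssim\|f\|_\infty\|\partial_t^2f\|_2^2. \tag{13}$$
Write $y=y_k$, $w=w_{k+1}$ and $b=1/\xi$. Then $\partial_t^2y_{k+1}=b(y)w_{tt}+g$ with
$$g=Y_\eta y_{tt}+Y_{\eta\eta}y_t^2+2b'(y)y_tw_t ,$$
and $w_{tt}$ solves (6). For $|w|\le\kappa$, the $\eta$-derivatives of $Y$ and $b$ of order $n=1,2$ are bounded by $C_\kappa\lambda^n$. By (7) and (13),
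$$H\le C_\kappa\|g\|_2\le C_\kappa\lambda^2L\|y_{tt}\|_2+C_\kappa\lambda\big(L\|y_{tt}\|_2H\big)^{1/2}.$$
This proves the first claim.

By (11) and (13), $\|w_{xx}(t)\|_3^3\le C_\kappa H^2$ for every $t$. Now use $\|w_x\|_\infty\lesssim\|w\|_\infty+\|w\|_\infty^{2/5}\|w_{xx}\|_3^{3/5}$ on $(0,1)$. □

### 6.2 A layer that traps the iterates

Let $\Lambda=c_\kappa\lambda/2$, with $c_\kappa$ from Lemma 6.1. Take $\lambda$ so large that the factor $C_\kappa\lambda^2(\kappa+1)$ from Lemma 6.2 is at most $\Lambda^{9/4}$. For $\ell>0$ put $\ell_k=\ell\Lambda^{2-k}$. We say that a smooth $y_k$ satisfies $(\mathrm H_k)$ if the following holds.

- (a) It takes values in $\mathcal R$, it takes values in $Z_0$ for $x\ge\ell$, and $[y_k]\le1$.
- (b) $\|\partial_t^2y_k\|_2\le\ell_k^{-9/4}$.
- (c) For each $t$ there is a possibly empty interval $X_k(t)$ outside which $y_k(t,\cdot)\in Z$. On $X_k(t)$ we have $|\partial_xy_k|\ge1/\ell_k$, and $y_k(t,X_k(t))$ meets at most one of $V_\pm$.

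Note that (a) and (c) imply $|X_k(t)|\le C_\kappa\ell_k$.

**Proposition 6.3** If $\ell$ is small and $(\mathrm H_2)$ holds, then $(\mathrm H_k)$ and $|w_k|\le1/4$ hold for all $k\ge3$.

*Proof* Assume the assertion up to the index $k\ge2$, and write $w=w_{k+1}$. Let $T_1\le1$ be maximal such that $|w|\le1/4$ for $t\le T_1$. We work on $(T_1-2,T_1)$, so that the constants in Lemma 4.1 do not depend on $T_1$.

*Step 1: the layer becomes thinner.* Lemma 6.1 gives the first two statements of (a) for $y_{k+1}$. Lemma 6.2 gives $H\le\ell_{k+1}^{-9/4}$, hence (b), and also $|w_x|\le C_\kappa\ell_{k+1}^{-9/10}$.

By (c), the set $X_{k+1}(t)=\{x\in X_k(t):y_k(t,x)\in V_+\cup V_-\}$ is an interval. On it,
$$|\partial_xy_{k+1}|\ge2\Lambda/\ell_k-C_\kappa\ell_{k+1}^{-9/10}\ge1/\ell_{k+1}$$
for small $\ell$. The other statements of (c) follow from Lemma 6.1.

*Step 2: time increments.* Put $g=G(y_k,w)=y_{k+1}-w$. Fix times $t,t'$ with $|t-t'|\le\tau$, and let $\delta f=f(t,\cdot)-f(t',\cdot)$. Let $E$ be the set of $x$ for which $y_k(t,x)$ and $y_k(t',x)$ do not lie in a common component of $Z$. Outside $E$,
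$$|\delta g|\lesssim\kappa^{-1}(|\delta y_k|+|\delta w|). \tag{14}$$
With $\theta=\tau^{6/11}$ we claim that
$$\int_E|\delta g|^2\,dx\le C_\lambda\min(\ell,\theta). \tag{15}$$
Since $E\subset[0,\ell]$ and $|g|\le C_\kappa$, we may assume $\theta<\ell$.

Let $2\le j\le k$. If the two values of $y_j$ lie in a common component of $Z$, so do those of $y_k$. Distinct components have distance at least one. Therefore
$$E\subset X_j(t)\cup X_j(t')\cup\{|\delta y_j|\ge1\}.$$
By (b), (13) and Chebyshev's inequality,
$$|E|\le C_\kappa\big(\ell_j+\theta^{11/2}\ell_j^{-9/2}\big).$$

If $\theta\ge\ell_k$, choose $j$ with $\ell_j\le\theta<\Lambda\ell_j$. Then $|E|\le C_\lambda\theta$, which gives (15). If $\theta<\ell_k$, the choice $j=k$ gives $|E|\le C_\kappa\ell_k$. By Hölder's inequality, (13) and Step 1,
$$\int_E|\delta g|^2\le|E|^{1/3}\|\delta g\|_3^2\le C_\lambda\theta^{11/3}\ell_k^{-8/3}\le C_\lambda\theta .$$
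This proves (15).

*Step 3: closing the estimate.* Use (14) and (15) with $\tau=4^{-i}$ to obtain
$$\omega_i^t(g)\le\frac C\kappa\big(\omega_i^t(y_k)+\omega_i^t(w)\big)+C_\lambda\big(2^i\min(\ell,2^{-12i/11})\big)^{1/2}.$$
The last terms sum to at most $C_\lambda\ell^{1/24}$. Since $w=-\mathcal Sg$, Lemma 4.1 yields
$$\|w\|_{\mathcal D}+[g]\le\frac C\kappa\big(1+\|w\|_{\mathcal D}\big)+C_\lambda\ell^{1/24}.$$
The left-hand side is finite by smoothness. It is therefore at most $1/8$ for large $\kappa$ and small $\ell$, independently of $k$. Continuity of $w$ forces $T_1=1$, and $[y_{k+1}]\le[w]+[g]\le1$. □

### 6.3 Entering the layer from a small guess

We prescribe $y_1$ and then solve for $y_0$. Fix an even function $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $a_0=\xi(-\varepsilon)=1-\varepsilon/\kappa$, and let $M$ be the first $M_i\ge50\kappa/\varepsilon$.

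Starting from $h_0=0$ and $r_0=1/4$, define
$$\sigma_j=\begin{cases}\sigma_*M_i^{-1/4}&\text{if }|h_j-M_i|\le3\text{ for some }i,\\ \sigma_*&\text{otherwise,}\end{cases}$$
$$\delta_j=\frac{c_2\varepsilon\sigma_j^2(h_j+\varepsilon)}\kappa,\qquad h_{j+1}=h_j+\delta_j,\qquad r_{j+1}=\frac{\sigma_jr_j}2 .$$
Here $c_2$ is a small absolute constant. Stop at the first $n$ with $h_n\ge M-4$. For $j<n$ set
$$\psi_j=\delta_j\Big(a_0t+\frac{x^2}2\Big)\chi\Big(\frac t{\sigma_j^2r_j^2}\Big)\chi\Big(\frac x{r_j}\Big).$$

On the core $\{|t|\le\sigma_j^2r_j^2,\ x\le r_j\}$ we have $\partial_x^2\psi_j=\delta_j$ and $\partial_t\psi_j=a_0\delta_j$. The core contains the support of $\psi_{j+1}$. Everywhere,
$$|\partial_t\psi_j|\lesssim\delta_j\sigma_j^{-2},\qquad|\partial_t^{n_1}\partial_x^{n_2}\partial_x^2\psi_j|\le C_{n_1,n_2}\,\delta_j(\sigma_jr_j)^{-2n_1}r_j^{-n_2}. \tag{16}$$
Since $\delta_j\lesssim\sigma_*^2$, we may assume $|\partial_x^2\psi_j|\le1/\lambda$. In particular $h_n<M-3$.

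Next fix a smooth, compactly supported $\Psi$ on $[0,\infty)$ with $\Psi'(0)=0$, $\Psi''=4-3x$ on $[0,1]$, and $|\Psi''|\le1$ on $[1,\infty)$. It exists because a long negative tail makes $\int\Psi''=0$. Put
$$\ell=r_n^3,\qquad\psi_*=\ell^2\chi(t/r_n^2)\Psi(x/\ell),\qquad\psi=\sum_{j<n}\psi_j+\psi_*,\qquad y_1=\partial_x^2\psi .$$
For small $\varepsilon$, the support of $\psi_*$ lies in the last core, as (17) below shows.

**Lemma 6.4** There is a smooth $y_0$ whose successor under (11) is $y_1$. It satisfies $\|y_0\|_\infty\le2\varepsilon$ and $\|y_0\|_{C^N}\le\exp(C\varepsilon^{-1}\log\varepsilon^{-1})$ for every $N$, with $C$ independent of $\varepsilon$.

*Proof* We first count the scales. A step with $\sigma_j=\sigma_*$ multiplies $h_j+\varepsilon$ by $1+c\varepsilon$, so there are at most $C\varepsilon^{-1}\log\varepsilon^{-1}$ such steps. Near $M_i$ we have $\delta_j\ge c\varepsilon M_i^{1/2}$. Hence at most $1+C/(\varepsilon M_i^{1/2})$ steps occur there, each increasing $\log(1/r_j)$ by at most $C\log M_i$. These steps contribute at most $C\log^2M+C/\varepsilon$ in total. Since also $n\ge1/\varepsilon$,
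$$2^{1/\varepsilon}\le1/r_n\le\exp(C\varepsilon^{-1}\log\varepsilon^{-1}). \tag{17}$$

Let $z=y_1+\varepsilon$ and $D=\partial_t\psi-a_0y_1$. We claim that
$$z\ge\varepsilon/2,\qquad|D|\le\varepsilon z/(8\kappa). \tag{18}$$
Where $\psi_j$ is the last block that contributes, (16) gives $z\ge(h_j+\varepsilon)/2$ and $|D|\lesssim\delta_j\sigma_j^{-2}$. So (18) holds there for small $c_2$. On the support of $\psi_*$ we have $z\ge M-5$ and $|D|\le5$, and (18) follows from the choice of $M$.

By (18), the function $\zeta=z-\sqrt{z^2-2\kappa D}$ is smooth and $|\zeta|\le\varepsilon/4$. It solves $z\zeta-\zeta^2/2=\kappa D$ and vanishes for $|t|\ge1/2$. Define
$$y_0=-\varepsilon\chi(2t)+\zeta .$$
Let $W(\eta,y)=\Xi(\eta)+\xi(\eta)(y-\eta)$. For $|\eta|\le1/2$ we have $W_\eta=(y-\eta)/\kappa$, and integration gives
$$w_1:=W(y_0,y_1)=W(-\varepsilon\chi(2t),0)+\partial_t\psi .$$
The first term on the right does not depend on $x$. Hence $\partial_x^2w_1=\partial_ty_1$, and $w_1$ satisfies the Neumann conditions. This is (11). Finally, the derivatives of $y_0$ are bounded by powers of $1/r_n$, so (17) gives the $C^N$-bound. □

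The blocks $\psi_j$ are short in time. The next lemma shows that they therefore leave almost no trace in $y_2$, whereas the thin block $\psi_*$ does.

**Lemma 6.5** The next iterate satisfies $(\mathrm H_2)$ and
$$y_2=-4S(\lambda(y_1-M+2))+O(1/\kappa). \tag{19}$$

*Proof* Put $\Theta(\eta)=\Xi(\eta)-\eta\xi(\eta)$ and $\mathcal T=I-\mathcal S=A(\partial_t+A)^{-1}$. By (11),
$$y_2=-\mathcal T\big(\Theta(y_1)+(\xi(y_1)-1)y_2\big). \tag{20}$$
The norm $\|f\|_\sharp=\|f\|_\infty+[f]$ is submultiplicative, and Lemma 4.1 shows $\|\mathcal Tf\|_\sharp\lesssim\|f\|_\sharp$.

For $f\in\{\Theta,\xi\}$, the nesting of the supports gives $f(y_1)-f(0)=\sum_{j<n}f_j+f_*$, where
$$f_j=f(h_j+\partial_x^2\psi_j)-f(h_j),\qquad f_*=f(h_n+\partial_x^2\psi_*)-f(h_n).$$

*Step 1: the terms $\xi_j$.* Let $\Delta_j=\delta_j\sup_{|\eta-h_j|\le1/\lambda}|\xi'(\eta)|$. By (16) and the length of the support in time,
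$$\omega_i(\xi_j)\lesssim\Delta_j\min\big((2^i\sigma_jr_j)^{-1},\,2^i\sigma_jr_j\big).$$
Hence
$$\sum_j\|\xi_j\|_{\mathcal D}\lesssim\sum_j\Delta_j\le\int_0^\infty\sup_{|\eta-h|\le2/\lambda}|\xi'(\eta)|\,dh\lesssim\frac1\kappa .$$
The last bound holds because $|\varphi''|\lesssim\lambda$ on an interval of length $1/\lambda$ and $|\varphi''|\lesssim1$ elsewhere.

*Step 2: the terms $\Theta_j$.* On $[-1,\infty)$, the derivatives of $\Theta$ up to order four are bounded by $C_\lambda$. The function $U=\mathcal T\Theta_j$ solves $U_t-U_{xx}=-\partial_x^2\Theta_j$, and $\Theta_j$ has a smooth, even, periodic extension in $x$. The maximum principle and (16) give
$$\|\partial_x^NU\|_\infty\le\int\|\partial_x^{N+2}\Theta_j(t)\|_\infty\,dt\le C_\lambda\delta_jr_j^{-N},\qquad N\le2 .$$
Thus also $|U_t|\le C_\lambda\delta_jr_j^{-2}$. On the other hand, $\|U\|_2\le2\|\Theta_j\|_2\le C_\lambda\delta_j\sigma_jr_j^{3/2}$. Therefore
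$$\omega_i(U)\le C_\lambda\delta_j\min\big((2^ir_j)^{-1},\,\sigma_j(2^ir_j)^{3/2}\big),\qquad\|U\|_{\mathcal D}\le C_\lambda\delta_j\sigma_j^{2/5}.$$
Now $\Theta_j=0$ unless $h_j\le2$ or $|h_j-M_i|\le3$ for some $i$. For small $\sigma_*$ it follows that
$$\sum_j\|\mathcal T\Theta_j\|_{\mathcal D}\le C_\lambda\sigma_*^{2/5}\Big(1+\sum_iM_i^{-1/10}\Big)\le\frac1\kappa .$$

*Step 3: the thin terms.* On the support of $\psi_*$ we have $M-5\le y_1<M+1$. Moreover $y_1<M-2$ wherever $x\ge\ell$ or $\psi_*$ does not contribute. So $\xi_*$ and $\Theta_*$ are supported in $x\le\ell$. They satisfy $|\xi_*|\lesssim1/\kappa$ and
$$-\Theta_*=-4S(\lambda(y_1-M+2))+O(1/\kappa).$$
For both functions $\omega_i^t(f_*)\le C_\lambda\min((2^i\ell)^{1/2},(2^ir_n)^{-2})$. Hence $[f_*]\le C_\lambda(\ell/r_n)^{2/5}\le1/\kappa$ for small $\varepsilon$.

*Step 4: conclusion.* Rewrite (20) as
$$y_2+\Theta_*=-\sum_j\mathcal T\Theta_j+\mathcal S\Theta_*-\mathcal T\big((\xi(y_1)-1)y_2\big).$$
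Steps 1–3 and Lemma 4.1 give $\|y_2+\Theta_*\|_\sharp\lesssim\kappa^{-1}(1+\|y_2\|_\sharp)$. Since $\|\Theta_*\|_\sharp\lesssim1$, absorption yields $\|y_2+\Theta_*\|_\sharp\lesssim1/\kappa$. This proves (19) and (a). It also shows $|w_2|=|\Theta(y_1)+\xi(y_1)y_2|\lesssim1$.

We have $|\partial_t^2y_1|\lesssim r_n^{-4}$. By Lemma 6.2 and (17), $H\le C_\lambda Mr_n^{-4}\le\ell^{-9/4}$. This gives (b) and $|\partial_xw_2|\le C_\kappa\ell^{-9/10}$.

Finally let $X_2(t)=\{x:\frac18<S(\lambda(y_1-M+2))<\frac78\}$. By (19), $y_2\in Z$ outside this set, and $y_2\le1$ everywhere, so $y_2$ misses $V_+$. If $X_2(t)$ is nonempty, it lies in $[0,\ell]$ and $\chi(t/r_n^2)>1/4$. On $[0,\ell]$ the function $y_1(t,\cdot)$ is then affine with slope at most $-3/(4\ell)$. So $X_2(t)$ is an interval, and on it (12) gives
$$|\partial_xy_2|\ge c\lambda/\ell-C_\kappa\ell^{-9/10}\ge1/\ell .$$
This is (c). □

**Theorem 6.6** Consider the problem of Sect. 6.1. For every small $\varepsilon>0$ there are a guess $y_0\in C^\infty(\bar Q)$ with the correct initial value and a nonempty open set $\mathcal O\subset Q$ with the following properties.

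1. $\|y_0-\bar y\|_\infty\le2\varepsilon$, and $\|y_0-\bar y\|_{C^N}\le\exp(C_N\varepsilon^{-1}\log\varepsilon^{-1})$ for every $N$.
2. Every sequence that starts at $y_0$ and satisfies (1) with admissible controls obeys, on $\mathcal O$,
$$y_k\le-3\quad\text{for even }k\ge2,\qquad y_k\ge\kappa-1\quad\text{for odd }k\ge3 .$$

Thus, for every adjoint guess, the SQP method either breaks down or produces states that do not converge in the sense of distributions. In the second case the objective values stay bounded away from the optimal value.

*Proof* Extend the guess of Lemma 6.4 by zero to $t\ge1$. On $\mathcal O=\{|t|<r_n^2,\ x_1<\ell/3\}$ we have $y_1\ge M-1$, so $y_2\in Z_-$ by (19). Proposition 6.3 gives $|w_k|\le1/4$ for all $k\ge3$. By Lemma 6.1, the iterates alternate between $Z_-$ and $Z_+$ on $\mathcal O$. □

**Remark 6.7** The guesses belong to the state space of Hoppe and Neitzel. They do not satisfy the Neumann condition, which that space does not impose. The theorem makes no claim about damped steps.

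## 7 The radius of convergence

Let $\mathbb Y$ be a Banach space embedded in some Hölder space on $\bar Q$, for example the state space of Hoppe and Neitzel (Bonifacius and Neitzel 2018, Proposition 3.3). Define $\operatorname{rad}(R)$ as the supremum of all $r\ge0$ with the following property. For every guess $(y_0,\bar p)$ with
$$y_0(0)=y_{\rm in},\qquad\|y_0-\bar y\|_{\mathbb Y}\le R,\qquad\|y_0-\bar y\|_\infty\le r,$$
the SQP method is well defined and its states converge uniformly to $\bar y$.

**Theorem 7.1** Under Assumptions 2.1–2.3 and 3.1 there is $c>0$ such that, for large $R$,
$$\operatorname{rad}(R)\ge c\,\frac{\log\log R}{\log R}.$$
For the problem of Sect. 6.1, suppose in addition that $C^N(\bar Q)\hookrightarrow\mathbb Y$ for some $N$, which holds for the state space of Hoppe and Neitzel. Then also
$$\operatorname{rad}(R)\le C\,\frac{\log\log R}{\log R}.$$

*Proof* Put $L=\log R$ and $\varepsilon=cL^{-1}\log L$. If $\|e_0\|_\infty\le\varepsilon$ and $\|e_0\|_{\mathbb Y}\le R$, then (4) gives $\|e_0\|_{\mathcal D}\le C'c\log L$, with $C'$ independent of $c$ for large $R$. For small $c$, the first expression in (10) is thus at most $L^{-1/2}\log L$. Theorem 5.2 applies for large $R$.

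For the upper bound, choose $\varepsilon=CL^{-1}\log L$ with a large constant $C$. The guess of Theorem 6.6 then has $\mathbb Y$-norm at most $R$, so $\operatorname{rad}(R)\le2\varepsilon$. □

**Remark 7.2** By (4), the guesses of Theorem 6.6 satisfy $\|y_0-\bar y\|_{\mathcal D}\le C\log(1/\varepsilon)$. Hence the exponential factor in (10) cannot be replaced by any function of subexponential growth.

## References

Amann H (2004) Maximal regularity for nonautonomous evolution equations. Adv Nonlinear Stud 4:417–430

Bauman P (1984) Equivalence of the Green's functions for diffusion operators in $\mathbb R^n$: a counterexample. Proc Am Math Soc 91:64–68

Bonifacius L, Neitzel I (2018) Second order optimality conditions for optimal control of quasilinear parabolic equations. Math Control Relat Fields 8:1–34

Bonnans JF (1994) Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl Math Optim 29:161–186

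Brenner K, Cancès C (2017) Improving Newton's method performance by parametrization: the case of the Richards equation. SIAM J Numer Anal 55:1760–1785

Casas E, Mateos M (2025a) Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method. arXiv:2505.24237

Casas E, Mateos M (2025b) Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750

Casas E, Tröltzsch F (2012) Second order analysis for optimal control problems: improving results expected from abstract theory. SIAM J Optim 22:261–279

Clason C, Nhu VH, Rösch A (2021) Optimal control of a non-smooth quasilinear elliptic equation. Math Control Relat Fields 11:521–554

Dong H, Escauriaza L, Kim S (2021) On $C^{1/2,1}$, $C^{1,2}$, and $C^{0,0}$ estimates for linear parabolic operators. J Evol Equ 21:4641–4702

Dong H, Kim S (2017) On $C^1$, $C^2$, and weak type-(1,1) estimates for linear elliptic operators. Commun Partial Differ Equ 42:417–435

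Gomes DA, Guo X, Kim Y, Tran HV, Zhang YP (2026) Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678

Hoppe F, Neitzel I (2021) Convergence of the SQP method for quasilinear parabolic optimal control problems. Optim Eng 22:2039–2085

Lamberton D (1987) Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$. J Funct Anal 72:252–262

Maz'ya V, McOwen R (2007) Asymptotics for solutions of elliptic equations in double divergence form. Commun Partial Differ Equ 32:191–207

Ouhabaz EM (2005) Analysis of heat equations on domains. Princeton University Press, Princeton

Peetre J (1966) On convolution operators leaving $L^{p,\lambda}$ spaces invariant. Ann Mat Pura Appl 72:295–304

ter Elst AFM, Rehberg J (2015) Hölder estimates for second-order operators on domains with rough boundary. Adv Differ Equ 20:299–360

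Tröltzsch F (1999) On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations. SIAM J Control Optim 38:294–312
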